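# Constrained Langevin Algorithms without Mixing: Sharp Rates from Covariance Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin algorithms are often run on dependent data, and the known convergence rates for this setting require the data to be mixing. We show that no mixing is needed. Suppose that the gradient errors at a fixed parameter value have covariance at most $r(j)$ at lag $j$. Then, uniformly in time, the data move the law of the iterates by
$$O\Big(\sqrt\eta+\sqrt\eta\sum_{j<1/\eta}\frac{r(j)}{\sqrt{1+j}}\Big)$$
in both $1$-Wasserstein and total variation distance, where $\eta$ is the step size. This holds for non-convex losses on every closed convex set, with only two moments and with possibly discontinuous sample gradients. The bound is attained, up to a constant, for every non-negative covariance sequence. For polyhedral constraints, the rate $O(T^{-1/2}\log T)$ that Zheng and Lamperski proved for L-mixing data therefore persists for long-memory data with $r(j)=O(j^{-\gamma})$, $\gamma>1/2$. For $\gamma<1/2$ the sharp rate is $(\log T/T)^{\gamma}$.

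## 1 Introduction

A stochastic gradient Langevin algorithm combines a gradient step computed from one data point with a Gaussian perturbation [1]. A projection keeps the iterates feasible. In time-series analysis and system identification the data points are dependent, and one needs to know how much dependence the algorithm tolerates.

**Related Work.** Non-asymptotic bounds for non-convex losses with IID data go back to [2]. For strongly convex losses and independent gradient estimates, the bias is of first order in the step size [3]. Projected algorithms were analyzed for log-concave targets in [4, 5], and for non-convex losses with IID data in [6].

For dependent data without constraints, [7, 8] give bounds under conditional L-mixing. The closest work to this paper is that of Zheng and Lamperski [9], who prove the rate $O(T^{-1/2}\log T)$ for L-mixing data and polyhedral constraints. They point out that L-mixing excludes some real data streams and is hard to verify. The same limitation is recorded in [10]. The work [11] proves convergence to a limiting law under mild dependence conditions, which is a different question from the size of the bias.

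In stochastic optimization, [12] treats polynomial dependence under a forgetting condition. For stochastic approximation with long-range dependent noise, [13] obtains a root-mean-square error of order $T^{-\gamma/2}$. Pathwise errors of this size also occur in Langevin algorithms, so the results below cannot be obtained by comparing trajectories driven by the same Gaussian noise.

**Contributions.** We determine the worst-case bias caused by dependent data in terms of covariances alone. The upper bound (Theorem 1) assumes neither mixing nor stationarity. It places no condition on the joint law of three or more data points, so it applies, for example, to every pairwise independent stream. It yields convergence rates for long-memory data (Corollary 2). Theorem 8 gives a matching lower bound for each non-negative covariance sequence. In particular, $\sum_j r(j)/\sqrt{1+j}<\infty$ is the exact condition for a worst-case bias of order $\sqrt\eta$.

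The proof never decouples an iterate from future data. We expand the error to second order in the gradient noise. The remainder contains two noise factors with a data-dependent transition operator between them. We control that operator uniformly over the data, so the Cauchy–Schwarz inequality is all that is needed for the two factors.

## 2 Problem Setup

### 2.1 Notation and terminology

The Euclidean norm is $\|\cdot\|$, the supremum norm is $\|\cdot\|_\infty$, and $\mathcal L(x)$ is the law of $x$. We write $\nu[g]=\int g\,d\nu$ and $\|\nu\|_1=\sup_{|g|\le1}\nu[g]$.

The constraint set $\mathcal K\subset\mathbb R^n$ is closed and convex and contains $0$. It may be unbounded. The projection onto it is $\Pi$.

Let $\mathcal T$ be the set of measurable $\varphi:\mathcal K\to\mathbb R$ with $|\varphi(x)-\varphi(y)|\le1+\|x-y\|$, and set
$$d(\nu,\nu')=\sup_{\varphi\in\mathcal T}|\nu[\varphi]-\nu'[\varphi]|.$$
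This distance dominates both the $1$-Wasserstein distance $W_1$ and the total variation distance.

### 2.2 Constrained Langevin algorithm

Let $w_k\sim\mathcal N(0,I)$ be IID and let $z_0,z_1,\dots$ be the data. Let $\beta>0$ be the inverse temperature, and put $\sigma=\sqrt{2/\beta}$. The algorithm is
$$x_{k+1}=\Pi\big(x_k-\eta\nabla_xf(x_k,z_k)+\sigma\sqrt\eta\,w_k\big).\tag{1}$$
The initial point $x_0\in\mathcal K$, the sequence $(w_k)$ and the sequence $(z_k)$ are independent.

Let $\bar f$ be the mean loss. The *mean process* $x_k^M$ starts at $x_0$ and follows (1) with $\nabla\bar f$ in place of $\nabla_xf(\cdot,z_k)$. The target is the Gibbs measure $\pi_{\beta\bar f}$, with density proportional to $e^{-\beta\bar f}$ on $\mathcal K$.

### 2.3 Second-order measures of dependence

The gradient error is $\xi_k(x)=\nabla\bar f(x)-\nabla_xf(x,z_k)$. We require it to be jointly measurable and to satisfy
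$$\mathbb E[\xi_k(x)]=0\ \text{ for all }x\in\mathcal K,\qquad\|\xi_k\|_\infty\le B_k,\qquad\mathbb E[B_k]\le b.\tag{2}$$
Here $b>0$, and $B_k$ is a function of $z_k$ with $\sup_k\mathbb E[B_k^2]<\infty$. For bounded errors one can take $B_k=b$.

Define the batch variance and the covariance bound by
$$V(m)=\sup_{j\ge0,\ x\in\mathcal K}\max\Big\{\mathbb E\Big\|\frac1m\sum_{k=j}^{j+m-1}\xi_k(x)\Big\|^2,\ \operatorname{Var}\Big(\frac1m\sum_{k=j}^{j+m-1}B_k\Big)\Big\},$$
$$r(j)=\sup_{k\ge0,\ x\in\mathcal K}\max\Big\{\big|\mathbb E[\xi_k(x)^\top\xi_{k+j}(x)]\big|,\ |\operatorname{Cov}(B_k,B_{k+j})|\Big\}.$$
Both involve one deterministic point $x$ at a time. The error will be measured by
$$\mathcal E(\eta)=\sqrt\eta\,\Big(1+\sum_{p\ge0:\ 2^p\le1/\eta}2^{p/2}V(2^p)\Big).\tag{3}$$
Since $V(m)\le\frac2m\sum_{j<m}r(j)$, exchanging the sums gives
$$\mathcal E(\eta)\le\sqrt\eta\,\Big(1+7\sum_{0\le j<1/\eta}\frac{r(j)}{\sqrt{1+j}}\Big).\tag{4}$$

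The following examples indicate the scope of these definitions.

- *Pairwise independent data.* Here $r(j)=0$ for $j\ge1$.
- *Gaussian data.* For a stationary scalar Gaussian sequence with correlations $\varrho(j)$, Gebelein's inequality [14] gives $r(j)\le|\varrho(j)|\sup_k\mathbb E[B_k^2]$. Fractional Gaussian noise with Hurst index $h>1/2$ has $r(j)=O(j^{2h-2})$, and it is not L-mixing.
- *L-mixing data.* In [9], $\nabla_xf$ is $\ell$-Lipschitz in $z$, so we may take $B_k=\ell(\|z_k\|+\mathbb E\|z_0\|)$. By the definition of L-mixing, $z_{k+j}$ is within $\psi_2(j)$ in $L^2$ of a variable independent of $z_k$, and $\sum_j\psi_2(j)<\infty$. Hence $r(j)=O(\psi_2(j))$.
- *Ergodic data.* Under the same Lipschitz condition, let $z_k$ be any stationary ergodic square-integrable sequence in a Euclidean space. Centered $\ell$-Lipschitz functions of $z_0$ form a precompact set in $L^2$, so the mean ergodic theorem holds uniformly over them. Thus $V(m)\to0$ as $m\to\infty$, and $\mathcal E(\eta)\to0$ as $\eta\to0$.

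### 2.4 Assumptions

Besides (2), we make the assumptions of [9] on the mean loss. The gradient $\nabla\bar f$ is $\ell$-Lipschitz, and for some $0<\mu\le\ell$ and $R>0$,
$$(x-y)^\top(\nabla\bar f(x)-\nabla\bar f(y))\ge\mu\|x-y\|^2\quad\text{for }x,y\in\mathcal K\text{ with }\|x-y\|\ge R.$$
For bounded $\mathcal K$, this holds whenever $R$ exceeds the diameter. No continuity of $\nabla_xf(x,z)$ is required. Throughout, $\eta\le\min\{1/4,\ \mu/(8\ell^2)\}$ and $\mathbb E\|x_0\|<\infty$.

The letters $C$ and $c$ denote positive constants that may change between lines. Unless stated otherwise, they depend only on $\ell,\mu,R,\beta,b$ and $\|\nabla\bar f(0)\|$.

## 3 Main results

### 3.1 Convergence of the law of the iterates

**Theorem 1.** *Under the assumptions of Section 2, for all $k\ge0$,*
$$d\big(\mathcal L(x_k),\mathcal L(x_k^M)\big)\le C\,(n+\mathbb E\|x_0\|)\,\mathcal E(\eta).$$
*The constant $C$ does not depend on $k$, $\eta$, $n$, $\mathcal K$, or the dependence structure of the data.*

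Any guarantee for the algorithm with exact gradients therefore transfers to dependent data.

**Corollary 2.** *Let $\mathcal K$ be a polyhedron with $0$ in its interior, and let $\mathbb E\|x_0\|^2<\infty$. There are constants $a,C'>0$, independent of $k$ and $\eta$, such that for $k\ge4$,*
$$W_1(\mathcal L(x_k),\pi_{\beta\bar f})\le C'\Big(e^{-\eta ak}+\sqrt{\eta\log(1/\eta)}+\mathcal E(\eta)\Big).$$
*In particular, if $r(j)=O(j^{-\gamma})$ and $\eta=\frac{\log T}{2aT}$, then*
$$W_1(\mathcal L(x_T),\pi_{\beta\bar f})=\begin{cases}O(T^{-1/2}\log T),&\gamma>1/2,\\ O(T^{-1/2}(\log T)^{3/2}),&\gamma=1/2,\\ O((\log T/T)^\gamma),&0<\gamma<1/2.\end{cases}$$

**Proof.** Theorem 1 of [9], applied to the data-free loss $\bar f$, states that
$$W_1(\mathcal L(x_k^M),\pi_{\beta\bar f})\le C'\big(e^{-\eta ak}+\sqrt{\eta\log(1/\eta)}\big)\quad\text{for }k\ge4.$$
Add the bound of Theorem 1 and use (4). ∎

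For a compact convex set with $0$ in its interior, Theorem 1 of [6] bounds the same distance by $C'(e^{-\eta ak}+(\eta\log k)^{1/4})$. Its rate $O(T^{-1/4}(\log T)^{1/2})$ for IID data thus extends to every stream with $\gamma\ge1/4$.

### 3.2 Auxiliary processes for convergence analysis

Write $\Theta(x)=x-\eta\nabla\bar f(x)$ and $\omega(x)=n+\|x\|$. Let $H=2^s$ be the largest power of two with $\eta H\le1$, and put $\tau_p=\eta2^p$. Adding constants to the $B_k$, we may assume that $\mathbb E[B_k]=b$.

For a sequence $\zeta=(\zeta_k)$ of bounded measurable vector fields, the *$\zeta$-chain* is
$$X_{k+1}=\Pi\big(\Theta(X_k)+\eta\zeta_k(X_k)+\sigma\sqrt\eta\,w_k\big).\tag{5}$$
Given the data, the algorithm is the $\xi$-chain. The mean process is the $0$-chain.

Call $\zeta$ *admissible* if $\|\zeta_k\|_\infty\le4b$ for all $k$. Call it *admissible on average* if $\eta\sum_{k\in J}\|\zeta_k\|_\infty\le4b$ for every interval $J$ of at most $H$ integers. The first property implies the second.

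We make $\xi$ admissible with a Calderón–Zygmund stopping rule [15]. For a sequence $u$, let $(A_pu)_k$ be its average over the dyadic interval $[i2^p,(i+1)2^p)$ containing $k$. The Haar components of $\xi$ are
$$\xi^{(p)}=A_p\xi-A_{p+1}\xi\quad(0\le p<s),\qquad\xi^{(s)}=A_s\xi,$$
and they sum to $\xi$. Put $p^+=\min\{p+1,s\}$. Let $E_{p,k}$ be the event that $(A_qB)_k>2b$ for some $q$ with $p^+\le q\le s$. Define
$$\hat\xi_k=\xi_k\mathbf 1_{E_{s,k}^c},\qquad\tilde\xi^{(p)}_k=\xi_k^{(p)}\mathbf 1_{E_{p,k}^c},\qquad\tilde\xi=\sum_{p=0}^s\tilde\xi^{(p)}.\tag{6}$$

An interval of at most $H$ integers meets at most two dyadic intervals of length $H$. Hence $\hat\xi$ is admissible on average.

The sequence $\tilde\xi$ is admissible. To see this, let $q$ be the largest level in $\{1,\dots,s\}$ with $(A_qB)_k>2b$, and let $q=0$ if there is none. If $q=s$, then $\tilde\xi_k=0$. Otherwise $\tilde\xi_k=(A_q\xi)_k$, whose norm is at most $(A_qB)_k\le2(A_{q+1}B)_k\le4b$.

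Fix $x\in\mathcal K$, $N\ge1$ and $\varphi\in\mathcal T$. Let $\nu_k^\zeta$ be the law of $X_k$ in (5) with $X_0=x$ and $\zeta$ held fixed. Set $\Phi(\zeta)=\nu_N^\zeta[\varphi]$. The next two lemmas are proved in Appendix D.

**Lemma 3.** $\ \mathbb E|\Phi(\xi)-\Phi(\tilde\xi)|\le C\omega(x)\mathcal E(\eta)$.

**Lemma 4.** $\ |\mathbb E[\Phi(\tilde\xi)]-\Phi(0)|\le C\omega(x)\mathcal E(\eta)$.

**Proof of Theorem 1.** Given $x_0=x$, the expectations of $\varphi(x_N)$ and $\varphi(x_N^M)$ are $\mathbb E[\Phi(\xi)]$ and $\Phi(0)$. Add the two lemmas, integrate over $x$, and take the supremum over $\varphi$. ∎

### 3.3 Proof overview for Lemmas 3 and 4

For $g:\mathcal K\to\mathbb R$ and $y\in\mathbb R^n$, let $Qg(y)$ be the Gaussian average of $g(\Pi(y+\sigma\sqrt\eta\,w))$. All functions below are measurable with at most linear growth, so $Qg$ is smooth. Define
$$Pg=(Qg)\circ\Theta,\qquad Gg=(\nabla Qg)\circ\Theta,\qquad P_k^\zeta g=(Qg)\circ(\Theta+\eta\zeta_k),\qquad D_k^\zeta=P_k^\zeta-P.$$
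Set $S(i)=P^{i-1}$ for $i\ge1$, and $U^\zeta(j,k)=P^\zeta_{j+1}\cdots P^\zeta_{k-1}$ for $j<k$. An empty product is the identity, and both operators are zero for all other arguments. Then $\nu_k^\zeta[g]=U^\zeta(-1,k)g(x)$. Telescoping gives
$$U^\zeta(j,k)-S(k-j)=\sum_lS(l-j)D_l^\zeta U^\zeta(l,k)=\sum_lU^\zeta(j,l)D_l^\zeta S(k-l).\tag{7}$$

For $i\ge1$ put
$$\kappa(i)=(\eta i)^{-1/2}e^{-c\eta i},\qquad\kappa_m(i)=\kappa(i)\min\{1,m/i\}^{3/4},$$
and let both vanish for $i\le0$. Set $\Delta_m(i)=\kappa_m(i)+\kappa_m(i+m)$. The constant $c$ in $\kappa$ will be decreased finitely many times, which preserves earlier bounds. Comparison with integrals shows that
$$\eta\sum_i\kappa(i)\le C,\qquad\sup_L\ \eta\sum_i\kappa(i)\kappa(L-i)\le C,\qquad\eta\sum_i\Delta_m(i)\le C\sqrt{\eta m}.\tag{8}$$

The first estimate gives contraction and smoothing, uniformly over the perturbation.

**Lemma 5.** *Let $g\in\mathcal T$, $j<k$, $h=U^\zeta(j,k)g$, and $y,y'\in\mathcal K$.*

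*(a) If $\zeta$ is admissible on average, then $|h(y)-h(y')|\le Ce^{-c\eta(k-j)}(1+\|y-y'\|)$.*

*(b) If $\zeta$ is admissible, then $|h(y)-h(y')|\le C\kappa(k-j)(\sqrt\eta+\|y-y'\|)$, and*
$$\|\nabla Qh\|_\infty+\sqrt\eta\,\|\nabla^2Qh\|_\infty\le C\kappa(k-j).$$

The second estimate replaces mixing. The Markov kernels on its right-hand sides do not depend on $\zeta$.

**Lemma 6.** *(a) On $\mathbb R^n$, for $i\ge1$,*
$$\|\nabla QS(i)g\|\le C\min\{\eta i,1\}^{-1/2}\big(QS(i)g^2\big)^{1/2}.$$
*(b) Let $\zeta$ be admissible, $j<k$, and $\partial\in\{G,\eta^{-1}D_j^\zeta\}$. Then on $\mathcal K$,*
$$\|\partial U^\zeta(j,k)g\|\le C\kappa(k-j)\big(P^{k-j}g^2\big)^{1/2}.$$
*The same bound holds for $\partial S(k-j)g$.*

For a function $g$ that depends on the data, write $\langle g\rangle(y)=(\mathbb E\|g(y)\|^2)^{1/2}$. Square part (b), take expectations, and use $P^i\omega^2\le C\omega^2$, which follows from (11) below. For $e\in\{0,1\}$ this gives
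$$\langle g\rangle\le\omega^e\quad\Longrightarrow\quad\langle\partial U^\zeta(j,k)g\rangle\le C\kappa(k-j)\,\omega^e.\tag{9}$$
Here the admissible sequence $\zeta$ may be random and may depend on $g$ in any way.

The third estimate shows that these operators vary slowly in time.

**Lemma 7.** *Let $m\le H$ be a power of two, and let $\zeta$ be admissible and possibly random. Suppose that either $\langle g\rangle\le1$, or $g$ is a deterministic element of $\mathcal T$.*

*(a) For $i\ge0$,* $\ \langle(P^m-I)P^ig\rangle\le C\min\{1,\tfrac m{i+1}\}^{3/4}e^{-c\eta i}\,\omega$.

*(b) For $i\in\mathbb Z$ and $\partial\in\{\nabla Q,\,G,\,\eta^{-1}D_l^\zeta\}$,* $\ \langle\partial(S(i+m)-S(i))g\rangle\le C\Delta_m(i)\,\omega$.

*(c) For $j,k\ge0$,*
$$\big\langle G(U^\zeta(j+m,k)-U^\zeta(j,k))g\big\rangle+\big\langle G(U^\zeta(j,k+m)-U^\zeta(j,k))g\big\rangle\le\Gamma_m(k-j)\,\omega,$$
*where $\Gamma_m$ does not depend on $\zeta$ or $g$, and $\eta\sum_{i\in\mathbb Z}\Gamma_m(i)\le C\sqrt{\eta m}$.*

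To prove Lemma 4, we use (7) twice. The term that is linear in the noise has mean close to zero. In the quadratic term, two Haar components at levels $q\le p$ contribute at most a multiple of $\sqrt{\tau_qV(2^q)V(2^p)}$, because the finer one oscillates against a slowly varying operator. Summing over levels gives (3). This cancellation is related to Young integration against a semigroup [16].

## 4 Lower bounds

The first lower bound shows that the right side of (4) cannot be improved for any non-negative covariance sequence.

**Theorem 8.** *Let $\mathcal K=\mathbb R$, $\beta=2$, $\bar f(x)=x^2/2$ and $x_0=0$. Let $\varrho$ be the correlation sequence of any real stationary process, with $\varrho(j)\ge0$ for all $j$. For each $\eta\le1/8$, there are a stationary data stream and a loss that is smooth in $x$, with*
$$|\xi_k(x)|\le1,\qquad\mathbb E[\xi_k(x)]=0,\qquad\mathbb E[\xi_k(x)\xi_{k+j}(x)]=\varrho(j)/2,$$
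*such that*
$$\liminf_{k\to\infty}W_1(\mathcal L(x_k),\mathcal L(x_k^M))\ge c\sqrt\eta\sum_{0\le j<1/\eta}\frac{\varrho(j)}{\sqrt{1+j}}.$$
*The constant $c$ is absolute. The same bound holds with $\pi_{\beta\bar f}$ in place of $\mathcal L(x_k^M)$.*

The gradient error in the proof is a travelling wave. It has mean zero at every point, yet it carries the iterates along with it. This effect is known in physics as stochastic Stokes drift [17].

The second lower bound concerns one fixed least-squares problem. It shows that the last rate in Corollary 2 is optimal over constant step sizes, including its logarithm.

**Proposition 9.** *Let $\mathcal K=\mathbb R$, $\beta=2$, $f(x,z)=(x-z)^2/2$ and $x_0\sim\mathcal N(1,1/2)$. Let $z_k$ be a centered stationary Gaussian sequence with covariances $(1+j)^{-\gamma}$, where $0<\gamma<1/2$. There is $c_\gamma>0$ such that for all sufficiently large $T$ and all $\eta\le1/2$,*
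$$W_1(\mathcal L(x_T),\pi_{\beta\bar f})\ge c_\gamma(\log T/T)^\gamma.$$

Both results are proved in Appendix E.

## 5 Limitations

The data must be independent of the Gaussian noise, so closed-loop data are not covered. As in [7, 8, 9], the bounds concern the law of the iterates averaged over the data. The constants have not been optimized, and those produced by the proof grow at least exponentially in $\beta$ and $b^2$. The discretization term in Corollary 2 is quoted from [9] and keeps its dependence on the polyhedron.

The example in Theorem 8 depends on $\eta$ and need not be ergodic. Its sample gradients can have Lipschitz constants of order $\eta^{-1/2}$. For uniformly smooth sample gradients and $\gamma\ge1/2$, Theorem 1 might therefore be improvable.

## 6 Conclusions and future work

The worst-case bias that dependent data cause in a projected Langevin algorithm is governed by the covariances of the gradient errors. The rate known for L-mixing data extends well into the long-memory regime, including fractional Gaussian noise with Hurst index below $3/4$. Beyond that threshold the error follows the decay of the covariances. Decreasing step sizes and data that react to the iterates remain open.

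## References

[1] M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.

[2] M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.

[3] D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651.

[4] S. Bubeck, R. Eldan and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. arXiv:1507.02564.

[5] J. Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. arXiv:2101.10695.

[6] A. Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. COLT, 2021. arXiv:2012.12137.

[7] M. Barkhagen, N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams in the logconcave case. arXiv:1812.02709.

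[8] N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams: the fully non-convex case. arXiv:1905.13142.

[9] Y. Zheng and A. Lamperski. Constrained Langevin algorithms with L-mixing external random variables. NeurIPS, 2022.

[10] *Non-asymptotic convergence under mixing data: variants of stochastic gradient descent and methods in time series analysis.* arXiv:2612.34904, Section 4.4.

[11] M. Rásonyi and K. Tikosi. On the stability of the stochastic gradient Langevin algorithm with dependent data stream. arXiv:2105.01422.

[12] G. Fort, A. Juditsky and J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251.

[13] S. Chandak, A. Yadav, A. Ozgur and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648.

[14] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. Z. Angew. Math. Mech., 1941.

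[15] A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. Acta Math., 1952.

[16] M. Gubinelli, A. Lejay and S. Tindel. Young integrals and SPDEs. Potential Anal., 2006.

[17] K. M. Jansons and G. D. Lythe. Stochastic Stokes drift. Phys. Rev. Lett., 1998.

[18] T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. Ann. Probab., 1986.

[19] A. Eberle and M. B. Majka. Quantitative contraction rates for Markov chains on general state spaces. Electron. J. Probab., 2019.

[20] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. Seminar on Stochastic Analysis, Random Fields and Applications VI, 2011.

[21] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.

[22] J. Altschuler and K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. COLT, 2023.

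[23] N. Dungey. A note on time regularity for discrete time heat kernels. Semigroup Forum, 2006.

## A Moment bounds and contraction analysis

### A.1 Elementary bounds

Let $\delta=\|y-y'\|$. If $\delta\ge R$, then $\|\Theta(y)-\Theta(y')\|^2\le(1-2\mu\eta+\ell^2\eta^2)\delta^2\le(1-\mu\eta)\delta^2$. Using the Lipschitz bound when $\delta<R$, we get in all cases
$$\|\Theta(y)-\Theta(y')\|\le\min\big\{(1+\ell\eta)\delta,\ (1-\mu\eta/2)\delta+\eta(\ell+\mu)R\big\}.\tag{10}$$

Taking $y'=0$ and using convexity of the square gives $\|\Theta(y)\|^2\le(1-\mu\eta/2)\|y\|^2+C\eta$. The projection is non-expansive and fixes $0$, and the noise adds $n\sigma^2\eta$ to the second moment. Hence, for all $i\ge0$,
$$P^i\|\cdot\|^2(y)\le\|y\|^2+Cn,\qquad QP^i\|\cdot\|^2(y)\le\|y\|^2+Cn.\tag{11}$$

Let $\epsilon_l$ be the $L^2$ distance of the $0$-chain from its starting point $y$ after $l$ steps. By (11), the $L^2$ norm of $\nabla\bar f$ along this chain is at most $u=C(\sqrt n+\|y\|)$. Thus $\epsilon_{l+1}^2\le(\epsilon_l+\eta u)^2+n\sigma^2\eta$, and induction gives $\epsilon_l\le l\eta u+\sigma\sqrt{nl\eta}$. For $m\le H$ this yields
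$$\epsilon_m\le C\sqrt{\eta m}\,\big(\sqrt n+\sqrt{\eta m}\,\|y\|\big).\tag{12}$$

Finally, start a $\zeta$-chain and a $0$-chain at the same point at time $j$, with the same noise. By (10), their distance at time $k$ is at most
$$C+\eta\sum_{l=j}^{k-1}(1-\mu\eta/2)^{k-1-l}\|\zeta_l\|_\infty.\tag{13}$$
This is bounded by a constant if $\zeta$ is admissible on average.

### A.2 Proof of Lemma 5

We use reflection coupling [18, 19] and a weighted distance as in [20]. Start two $\zeta$-chains at $y$ and $y'$, and count steps from $0$. In each step, realize the noise of the first chain as a Brownian motion run for time $\eta$. The second chain uses its mirror image in the hyperplane bisecting the two pre-noise positions. Once the two motions meet, they move together. Both are projected at the end of the step. Chains that coincide stay together.

Let $\delta_l$ be the distance after $l$ steps, and put $\Lambda_l=(\ell+\mu)R+2\|\zeta_l\|_\infty$. Within a step, the distance is a Brownian motion with variance parameter $4\sigma^2$ absorbed at $0$, which is a martingale. By (10),
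$$\mathbb E[\delta_{l+1}]\le(1-\mu\eta/2)\mathbb E[\delta_l]+\eta\Lambda_l\,\mathbb P(\delta_l>0).\tag{14}$$
Concatenating the scalar motions gives a standard Brownian motion $W$ such that
$$\delta_m>0\quad\Longrightarrow\quad\delta_0+\eta\sum_{l\le t/\eta}\Lambda_l+2\sigma W_t>0\ \text{ for all }t<\eta m.\tag{15}$$

*(a)* We have $\eta\sum_{l<H}\Lambda_l\le C_1:=(\ell+\mu)R+8b$. Since $\eta H>1/2$, (14) gives $\mathbb E[\delta_H]\le\vartheta\delta_0+C_1$ with $\vartheta=e^{-\mu/4}$. Let $R_1=2C_1/(1-\vartheta)$. By (15) at $t=1/2$, there is a constant $p_0>0$ such that $\mathbb P(\delta_H=0)\ge p_0$ whenever $\delta_0\le R_1$.

Set $\varepsilon=p_0/(2C_1)$ and $\psi(\delta)=\mathbf 1_{\delta>0}+\varepsilon\delta$. Then
$$\mathbb E[\psi(\delta_H)]\le\begin{cases}1-p_0/2+\vartheta\varepsilon\delta_0,&0<\delta_0\le R_1,\\ 1+\frac{1+\vartheta}2\varepsilon\delta_0,&\delta_0>R_1.\end{cases}$$
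Both expressions are at most $(1-c)\psi(\delta_0)$. The argument applies to each successive block of $H$ steps. By (14), a shorter block increases $\mathbb E[\psi]$ by at most a constant factor. Since $|g(u)-g(u')|\le C\psi(\|u-u'\|)$, part (a) follows.

*(b)* Now $\Lambda_l\le C$. For $u>0$ and $v\ge0$, the reflection formula for Brownian motion with drift gives
$$\mathbb P(u+vt+W_t>0\text{ for all }t<t_0)\le u/\sqrt{t_0}+2uv.$$
So (15) implies $\mathbb P(\delta_m>0)\le C(\delta_0+\eta)/\sqrt{\eta m}$ for $1\le m\le H$. Summing (14) then gives $\mathbb E[\delta_m]\le C(\delta_0+\eta)$ in the same range.

Combining these bounds with the contraction from (a), we get $\mathbb E[\psi(\delta_m)]\le C\kappa(m+1)(\delta_0+\eta)$ for all $m\ge1$. This proves the first claim for $k-j\ge2$. For $k-j=1$ it follows from $1+\delta_0\le C\kappa(1)(\sqrt\eta+\delta_0)$.

For a unit vector $u$ and $i\in\{1,2\}$, differentiating the Gaussian density gives
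$$\partial_u^iQh(y)=(\sigma\sqrt\eta)^{-i}\,\mathbb E\big[\mathrm{He}_i(u^\top w)\,h(\Pi(y+\sigma\sqrt\eta\,w))\big],$$
where $\mathrm{He}_1(t)=t$ and $\mathrm{He}_2(t)=t^2-1$. We may subtract the value of $h$ obtained by replacing $w$ with $w-uu^\top w$, since that value is independent of $u^\top w$. The first claim bounds the difference by $C\kappa(k-j)\sqrt\eta\,(1+|u^\top w|)$. This gives both derivative bounds. ∎

## B Proof of Lemma 6

We couple by a change of measure [21]. Related shifts were used for projected chains in [22].

*Steering.* Let $X$ be the $0$-chain driven by $w_l$, and let $X'$ be the $\zeta$-chain driven by $w_l+u_l$. Put $e_l=\Theta(X_l')-\Theta(X_l)$, and suppose that $\|e_0\|\le\delta$ for a deterministic $\delta$. Given $m\le H$, choose
$$\sigma\sqrt\eta\,u_l=-\eta\zeta_l(X_l')-\frac{e_l}{m-l},\qquad0\le l<m.$$
Then $\|X'_{l+1}-X_{l+1}\|\le\frac{m-l-1}{m-l}\|e_l\|$, so $X_m'=X_m$. By (10), $\|e_l\|/(m-l)\le(1+\ell\eta)^l\delta/m$. Therefore
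$$\sum_l\|u_l\|^2\le\alpha^2:=C\Big(\eta m\sup_l\|\zeta_l\|_\infty^2+\frac{\delta^2}{\eta m}\Big).$$

Let $Z=\exp(-\sum_lu_l^\top w_l-\frac12\sum_l\|u_l\|^2)$. Each $u_l$ depends only on earlier noise. So under the measure with density $Z$, the variables $w_l+u_l$ are IID standard Gaussians. The expectation of $g$ under the $\zeta$-chain after $m$ steps is thus $\mathbb E[Zg(X_m)]$.

The martingale $\sum_lu_l^\top w_l$ is $\alpha$-sub-Gaussian, and $|Z-1|\le|\log Z|(1+Z)$. Hence $\|Z-1\|_{L^3}\le C\alpha$ whenever $\alpha$ is bounded by a constant. We combine this with Hölder's inequality in two ways.

First, start both chains at the same point. Use the same noise until at most $H$ steps remain, and then steer. By (13) we may take $\delta\le C$, so
$$|U^\zeta(j,k)g|\le C\big(P^{k-j-1}|g|^{3/2}\big)^{2/3}.\tag{16}$$

Second, take $\zeta=0$ and start from the pre-noise positions $y+v$ and $y$, so that $e_0=v$. Steer for $\min\{i,H\}$ steps and use the same noise afterwards. For $\|v\|\le4b\eta$ we get
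$$|QS(i)g(y+v)-QS(i)g(y)|\le\frac{C\|v\|}{\sqrt{\min\{\eta i,1\}}}\big(QS(i)|g|^{3/2}(y)\big)^{2/3}.\tag{17}$$
Letting $v\to0$ and using Jensen's inequality proves (a).

*Short times.* Let $\lambda(i)$ be the best constant in
$$\|\partial U^\zeta(j,j+i)g\|\le\lambda(i)\big(P^i|g|^{3/2}\big)^{2/3},$$
over all $j$, $g$, admissible $\zeta$, and both choices of $\partial$. For $i\le H$, the first identity in (7) and the bound (17) give
$$\lambda(i)\le C(\eta i)^{-1/2}+C\eta\sum_{l=1}^{i-1}(\eta l)^{-1/2}\lambda(i-l).$$
Substitute this inequality into itself, and use $\sum_{l=1}^{i-1}(l(i-l))^{-1/2}\le\pi$. The result is $\lambda(i)\le C(\eta i)^{-1/2}+C\eta\sum_{l<i}\lambda(l)$. Grönwall's inequality then gives $\lambda(i)\le C(\eta i)^{-1/2}$.

*Long times.* For $i>H$, factor $U^\zeta(j,j+i)=U^\zeta(j,j+H)\,U^\zeta(j+H-1,j+i)$. Applying (16) to the second factor gives $\lambda(i)\le C\lambda(H)\le C$.

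*Decay.* Fix $y\in\mathcal K$. If $\partial=G$, take its component along a fixed unit vector. The functional $g\mapsto\partial U^\zeta(j,j+i)g(y)$ is a signed measure. By the bounds above, it has a density with respect to $P^i(y,\cdot)$ whose $L^3$ norm is at most $\lambda(i)$. By Lemma 5(b), the $L^1$ norm of this density is at most $C\kappa(i)$.

Its $L^2$ norm is therefore at most $C\kappa(i)^{1/4}\lambda(i)^{3/4}$. This is at most $C\kappa(i)$ after decreasing $c$, and Cauchy–Schwarz proves (b). The statement for $\partial S(k-j)$ is the case in which $\zeta_l=0$ for $l>j$. ∎

## C Proof of Lemma 7

*(a)* If $i<2m$, the claim reduces to a bound by $C\omega$. This is immediate when $\langle g\rangle\le1$. When $g\in\mathcal T$, it follows from Lemma 5(a) and (12). It remains to treat $i\ge2m$.

We first derive two bounds that hold for all $m\le H$. Put $\chi(y)=\sqrt n+\sqrt{\eta m}\,\|y\|$. Then $\chi\le\omega$, and (11) gives $P^l\chi^2\le C\chi^2$ for all $l$. Since $\mathcal K$ is convex, for $i\ge1$ and $y,y'\in\mathcal K$ we have
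$$|P^ih(y')-P^ih(y)|\le(1+\ell\eta)\|y'-y\|\int_0^1\|GS(i)h(y+t(y'-y))\|\,dt.$$
Take the $L^2$ norm over the data and use Lemma 6(b). Then integrate over $y'\sim P^m(y,\cdot)$, using Cauchy–Schwarz and (12). For $e\in\{0,1\}$ this gives
$$\langle h\rangle\le\chi^e\quad\Longrightarrow\quad\langle(P^m-I)P^ih\rangle\le C\sqrt{m/i}\;\exp(-c\eta i)\,\chi^{e+1}.\tag{18}$$
By Lemma 5(b) and (12), the conclusion with $e=0$ also holds for deterministic $h\in\mathcal T$.

Now let $i\ge2$. We can apply (18) once, or split $P^i$ into two nearly equal factors and apply it twice. This gives
$$\langle(P^m-I)^2P^ig\rangle\le Ce^{-c\eta i}\min\Big\{\sqrt{\frac mi}\,\chi,\ \frac mi\chi^2\Big\}.$$
Where $\sqrt{\eta m}\,\|y\|\le\sqrt n$, the second entry is at most $4nm/i$. Elsewhere, the first entry is at most $2(m/i)\sqrt{\eta i}\,\|y\|$. After decreasing $c$,
$$\langle(P^m-I)^2P^ig\rangle\le C\frac mi\,e^{-c\eta i}\omega.\tag{19}$$

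We pass from second to first differences by Marchaud's argument; compare [23]. Fix $i$ and let $\phi(m)=\sup\,\langle(P^m-I)P^ig\rangle/\omega$. The identity $2(P^m-I)=(P^{2m}-I)-(P^m-I)^2$ and the bound (19) give
$$\frac{\phi(m)}m\le\frac{\phi(2m)}{2m}+\frac Ci\,e^{-c\eta i}.$$
Let $M$ be the largest power of two with $M\le\min\{i,H\}$. Since $i/M\le2+2\eta i$, (18) gives $\phi(M)/M\le Ce^{-c\eta i}/i$ after decreasing $c$.

When $i\ge2m$ we have $m\le M$. Iterating from $m$ up to $M$ yields
$$\phi(m)\le C\frac mi\Big(1+\log\frac im\Big)e^{-c\eta i},$$
which implies (a).

*(b)* For $i\ge1$, write $S(i+m)-S(i)=S(\lceil i/2\rceil)(P^m-I)P^{\lfloor i/2\rfloor}$. Part (a), Lemma 6 and (11) give the bound $C\kappa_m(i)\omega$.

For $-m<i\le0$, only $\partial S(i+m)g$ remains. Lemma 6 or Lemma 5(b), according to the type of $g$, bounds it by $C\kappa(i+m)=C\kappa_m(i+m)$. For $i\le-m$, both terms vanish.

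*(c)* For either type of $g$, we have $\langle D_l^\zeta U^\zeta(l,k)g\rangle\le C\eta\kappa(k-l)$. The first identity in (7) and part (b) bound the first increment by
$$C\Big(\Delta_m(k-j-m)+\eta\sum_l\Delta_m(l-j-m)\kappa(k-l)\Big)\omega.$$
The second identity in (7), part (b), and (9) with $e=1$ bound the second increment by
$$C\Big(\Delta_m(k-j)+\eta\sum_l\kappa(l-j)\Delta_m(k-l)\Big)\omega.$$
Both coefficients depend only on $k-j$. Let $\Gamma_m(k-j)$ be their sum and apply (8). ∎

## D Proofs of the averaging lemmas

### D.1 Preliminary bounds

Put $v_p=\sqrt{V(2^p)}$ for $p\ge0$. By the triangle inequality in $L^2$, $v_p$ is non-increasing. For $p\le s$, put $\bar v_p^2=\sum_{q=p}^sv_q^2$. When $q\le p$,
$$\sqrt{\tau_q}\,\bar v_q\bar v_p=2^{-(p-q)/4}(\tau_q^{1/4}\bar v_q)(\tau_p^{1/4}\bar v_p).$$
The arithmetic-geometric mean inequality and summation of geometric series therefore give
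$$\sum_{0\le q\le p\le s}\sqrt{\tau_q}\,\bar v_q\bar v_p\le C\sum_{p\le s}\sqrt{\tau_p}\,\bar v_p^2\le C\sum_{p\le s}\sqrt{\tau_p}\,v_p^2\le C\mathcal E(\eta).\tag{20}$$

For $p<s$, $\xi_k^{(p)}$ is half the difference of two averages of length $2^p$. Hence $\langle\xi_k^{(p)}\rangle\le v_p$ and $\|\xi_k^{(p)}\|_\infty\le(A_{p^+}B)_k$. Both bounds also hold for $p=s$.

Chebyshev's inequality gives $\mathbb P(E_{p,k})\le\bar v_p^2/b^2$. Set $Y_{p,k}=(A_{p^+}B)_k\mathbf 1_{E_{p,k}}$. Writing the average as $b$ plus its fluctuation, and then using Cauchy–Schwarz, we get
$$\|Y_{p,k}\|_{L^2}\le2\bar v_p,\qquad\mathbb E[Y_{p,k}]\le2\bar v_p^2/b.\tag{21}$$

For $p<s$ and $m=2^p$, let $\mathcal I_p$ be the union of the left halves of the dyadic intervals of length $2m$. Say that a sequence of fields $\alpha$ *oscillates at level $p$* if $\alpha_{k+m}=-\alpha_k$ for $k\in\mathcal I_p$. Both $\xi^{(p)}$ and $\tilde\xi^{(p)}$ have this property, because $E_{p,k}=E_{p,k+m}$ for $k\in\mathcal I_p$.

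For such an $\alpha$, any probability measures $\nu_k$, and fields $h_k$ that vanish for large $k$,
$$\sum_k\nu_k[\alpha_k^\top h_k]=\sum_{k\in\mathcal I_p}\Big((\nu_k-\nu_{k+m})[\alpha_k^\top h_k]+\nu_{k+m}[\alpha_k^\top(h_k-h_{k+m})]\Big).\tag{22}$$

By (11), (13) and Lemma 7(a), if $\zeta$ is admissible on average, then
$$\nu_k^\zeta[\omega]\le C\omega(x),\qquad\|\nu^0_{k+m}-\nu^0_k\|_1\le C\omega(x)\sqrt{\tau_p}\,\kappa(k+1).\tag{23}$$

For admissible $\zeta$, put $F_k^\zeta=GU^\zeta(k,N)\varphi$. Lemmas 5(b) and 7(c), applied with $\zeta$ held fixed, give
$$\|F_k^\zeta\|\le C\kappa(N-k),\qquad\|F^\zeta_{k+m}-F_k^\zeta\|\le\Gamma_m(N-k)\,\omega.\tag{24}$$

Lastly, let $h=U^\zeta(j,k)g$ with $\zeta$ admissible and $g\in\mathcal T$. Taylor's theorem and Lemma 5(b) show that for any $\zeta'$,
$$\big|D_j^{\zeta'}h-\eta\,\zeta_j'^\top Gh\big|\le C\eta^{3/2}\|\zeta_j'\|_\infty^2\,\kappa(k-j).\tag{25}$$
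For bounded $g$, the same bound holds with an extra factor $2\|g\|_\infty$.

### D.2 Proof of Lemma 3

*From $\xi$ to $\hat\xi$.* Replace $\xi$ by $\hat\xi$ on one dyadic block of length $H$ at a time, working backwards from time $N$. Consider a block, and let $k$ be its last index below $N$. Nothing changes on this block unless $E_{s,k}$ occurs.

On that event, $\hat\xi$ vanishes on the block. By (13), the two chains being compared end the block within $C+(A_sB)_k$ of each other. They then follow $\hat\xi$, so Lemma 5(a) bounds the change in $\Phi$ by $Ce^{-c\eta(N-k)}Y_{s,k}$. Summing over blocks and using (21) and $\tau_s>1/2$ gives
$$\mathbb E|\Phi(\xi)-\Phi(\hat\xi)|\le Cv_s^2\le C\mathcal E(\eta).$$

*From $\hat\xi$ to $\tilde\xi$.* Write $\hat\nu_k=\nu_k^{\hat\xi}$ and $\tilde F_k=F_k^{\tilde\xi}$. By (6),
$$\hat\xi-\tilde\xi=\sum_{p<s}\rho^{(p)},\qquad\rho_k^{(p)}=\xi_k^{(p)}\mathbf 1_{E_{p,k}\setminus E_{s,k}}.$$
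The sequence $\rho^{(p)}$ oscillates at level $p$, and $\|\rho_k^{(p)}\|_\infty\le Y_{p,k}$. Telescoping and (25) give
$$\Phi(\hat\xi)-\Phi(\tilde\xi)=\sum_k\hat\nu_k\big[(D_k^{\hat\xi}-D_k^{\tilde\xi})U^{\tilde\xi}(k,N)\varphi\big]=\sum_{p<s}J_p+\mathcal R,$$
where
$$J_p=\eta\sum_k\hat\nu_k[\rho_k^{(p)\top}\tilde F_k],\qquad\mathbb E|\mathcal R|\le C\eta^{3/2}\sum_k(\mathbb E[B_k^2]+b^2)\kappa(N-k)\le C\sqrt\eta\,(1+v_0^2).$$

Fix $p<s$ and let $m=2^p$. The second identity in (7) gives
$$\hat\nu_k[g]=\nu_k^0[g]+\sum_{l\ge0}\hat\nu_l[D_l^{\hat\xi}S(k-l)g].$$
The value $D_l^{\hat\xi}h(y)$ is an integral of $\nabla Qh$ along a segment starting at $\Theta(y)$. The segment has length at most $\min\{\eta B_l,2b\}$, so $\omega\le C\omega(y)$ on it. Lemma 7(b) with $\partial=\nabla Q$, together with (23), now gives
$$\|\hat\nu_{k+m}-\hat\nu_k\|_1\le C\omega(x)\big(\sqrt{\tau_p}\,\kappa(k+1)+Z_k\big),\qquad Z_k=\eta\sum_{l\ge0}B_l\Delta_m(k-l).$$
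By (22), (23) and (24),
$$|J_p|\le C\omega(x)\,\eta\sum_kY_{p,k}\Big(\Gamma_m(N-k)+\kappa(N-k)\big(\sqrt{\tau_p}\,\kappa(k+1)+Z_k\big)\Big).\tag{26}$$

It remains to bound $\mathbb E[Y_{p,k}Z_k]$. For $k'\in\{k,k+m\}$, group the indices $l\ge0$ according to $2^q\le k'-l<2^{q+1}$. Since $\kappa_m$ is decreasing on the positive integers,
$$\eta\sum_{l\ge0}B_l\kappa_m(k'-l)\le\sum_{q\ge0}\sqrt{\tau_q}\,\min\{1,2^{3(p-q)/4}\}\,\bar B_q.$$
Here $\bar B_q$ is the average of $B$ over a deterministic interval of $2^q$ non-negative integers that contains the $q$-th group. By (21),
$$\mathbb E[Y_{p,k}\bar B_q]\le b\,\mathbb E[Y_{p,k}]+\|Y_{p,k}\|_{L^2}\,v_q\le4\,\bar v_p\,\bar v_{\min\{p,q\}}.$$
Hence $\mathbb E[Y_{p,k}Z_k]\le C\sum_{q\le p}\sqrt{\tau_q}\,\bar v_q\bar v_p$.

Taking expectations in (26), and using (8), (21) and the bound on $\sum_i\Gamma_m(i)$, we obtain
$$\mathbb E|J_p|\le C\omega(x)\sum_{q\le p}\sqrt{\tau_q}\,\bar v_q\bar v_p.$$
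Summing over $p$ and using (20) completes the proof. ∎

### D.3 Proof of Lemma 4

Write $U=U^{\tilde\xi}$, $D_k=D_k^{\tilde\xi}$, $\nu_k=\nu_k^0$ and $F_k=F_k^0$. The last two are deterministic. By (7) and (25),
$$\Phi(\tilde\xi)-\Phi(0)=\sum_k\nu_k^{\tilde\xi}[D_kS(N-k)\varphi]=\eta\sum_k\nu_k^{\tilde\xi}[\tilde\xi_k^\top F_k]+O(\sqrt\eta).$$
Substitute $\nu_k^{\tilde\xi}[g]=\nu_k[g]+\sum_j\nu_j[D_jU(j,k)g]$, and apply (25) again with $g=\tilde\xi_k^\top F_k$. The new error is at most $C\eta^{5/2}\sum_{j,k}\kappa(k-j)\kappa(N-k)\le C\sqrt\eta$. Thus
$$\Phi(\tilde\xi)-\Phi(0)=\sum_{p\le s}I_p+\sum_{p,q\le s}I_{p,q}+O(\sqrt\eta),\tag{27}$$
with a deterministic bound on the error, where
$$I_p=\eta\sum_k\nu_k[\tilde\xi_k^{(p)\top}F_k],\qquad I_{p,q}=\eta\sum_j\nu_j[\tilde\xi_j^{(p)\top}h_j^{(q)}],$$
$$h_j^{(q)}=\eta\sum_kGU(j,k)g_k^{(q)},\qquad g_k^{(q)}=\tilde\xi_k^{(q)\top}F_k.$$

*Linear terms.* Since $\xi^{(p)}$ has mean zero, $\mathbb E[\tilde\xi_k^{(p)}]=-\mathbb E[\xi_k^{(p)}\mathbf 1_{E_{p,k}}]$. By (21), this field is bounded by $C\bar v_p^2$. For $p<s$ it oscillates at level $p$, so (22)–(24) and (8) give
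$$|\mathbb E[I_p]|\le C\omega(x)\sqrt{\tau_p}\,\bar v_p^2.\tag{28}$$
For $p=s$, (28) follows directly from (24) and (8), because $\tau_s>1/2$.

*Quadratic terms.* We claim that
$$\mathbb E|I_{p,q}|\le C\omega(x)\sqrt{\tau_{\min\{p,q\}}}\;v_pv_q.\tag{29}$$
For any deterministic signed measure $\nu$ and any random field $h$, Cauchy–Schwarz at each point gives
$$\mathbb E\big|\nu[\tilde\xi_j^{(p)\top}h]\big|\le v_p\int\langle h\rangle\,d|\nu|.\tag{30}$$
Also, $\langle g_k^{(q)}\rangle\le Cv_q\kappa(N-k)$. By (9) and (8),
$$\sup_j\|\langle h_j^{(q)}\rangle\|_\infty\le Cv_q,\qquad\eta\sum_j\|\langle h_j^{(q)}\rangle\|_\infty\le Cv_q.\tag{31}$$
There are three cases.

*Case $p=q=s$.* The claim follows from (30) and the second bound in (31).

*Case $p\le q$ and $p<s$.* Let $m=2^p$ and apply (22) in the index $j$. By (30), (31) and (23), the terms containing $\nu_j-\nu_{j+m}$ contribute at most $C\omega(x)\sqrt{\tau_p}\,v_pv_q$. For the other terms, Lemma 7(c) gives
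$$\langle h_j^{(q)}-h_{j+m}^{(q)}\rangle\le Cv_q\,\omega\,\eta\sum_k\Gamma_m(k-j)\kappa(N-k).$$
Applying (30) and (23), and summing over $j$, gives the same bound.

*Case $q<p$.* Let $m=2^q$ and pair the indices $k$ and $k+m$:
$$h_j^{(q)}=\eta\sum_{k\in\mathcal I_q}\Big(G\big(U(j,k)-U(j,k+m)\big)g_k^{(q)}+GU(j,k+m)\big(\tilde\xi_k^{(q)\top}(F_k-F_{k+m})\big)\Big).$$
Use Lemma 7(c) on the first term. Use (24), and (9) with $e=1$, on the second. This gives
$$\langle h_j^{(q)}\rangle\le Cv_q\,\omega\,\eta\sum_k\Big(\Gamma_m(k-j)\kappa(N-k)+\kappa(k+m-j)\Gamma_m(N-k)\Big).$$
Hence $\eta\sum_j\nu_j[\langle h_j^{(q)}\rangle]\le C\omega(x)\sqrt{\tau_q}\,v_q$, and (30) proves (29).

Take expectations in (27), insert (28) and (29), and apply (20). ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 8

All constants in this proof are absolute, and $\mathrm i$ is the imaginary unit. The Gibbs measure is $\mathcal N(0,1/2)$.

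By Herglotz's theorem, $\varrho(j)=\mathbb E\cos(j\theta)$ for a random $\theta\in[0,\pi]$. Let $\phi$ be uniform on $[0,2\pi)$ and independent of $\theta$. Then $z_k=(\theta,\ \phi+k\theta\bmod2\pi)$ is stationary. For a function $\lambda(\theta)$ to be chosen, set
$$\xi_k(x)=\cos(\lambda(\theta)x-\phi-k\theta),\qquad f(x,z_k)=\frac{x^2}2-\int_0^x\xi_k(y)\,dy.$$
Averaging over $\phi$ gives the stated mean and covariances, for every choice of $\lambda$. The algorithm is
$$x_{k+1}=(1-\eta)x_k+\eta\xi_k(x_k)+\sqrt\eta\,w_k.$$
Driving $x_k^M$ by the same noise, we have $|x_k-x_k^M|\le1$. The variable $x_k^M$ is a centered Gaussian whose variance increases to $1/(2-\eta)\in[1/2,1]$.

*Reduction.* Let $g(\theta)=\min\{1,\sqrt{\eta/\theta}\}$. Then
$$\sqrt\eta\sum_{0\le j<1/\eta}\frac{\cos(j\theta)}{\sqrt{1+j}}\le Cg(\theta).$$
The bound by a constant is immediate. For the bound by $C\sqrt{\eta/\theta}$, estimate the terms with $j\le1/\theta$ in absolute value and use Abel summation on the rest.

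Since $\mathbb E\cos\theta=\varrho(1)\ge0$, we have $\mathbb P(\theta\le2\pi/3)\ge1/3$. As $g$ is non-increasing, $\mathbb E[g]\le3\,\mathbb E[g\mathbf 1_{\theta\le2\pi/3}]$. It therefore suffices to find an absolute constant $L\ge1$ and two choices of $\lambda$ that give biases of at least
$$c\,\mathbb P(\theta\le L\eta)\qquad\text{and}\qquad c\,\mathbb E\big[\sqrt{\eta/\theta}\;\mathbf 1_{L\eta<\theta\le2\pi/3}\big],\tag{32}$$
respectively. We then use whichever choice gives the larger bound.

*Low frequencies.* Take $\lambda\equiv0$. Then $y_k=x_k-x_k^M$ is independent of $x_k^M$. Summing a geometric series gives
$$\lim_{k\to\infty}\mathbb E[y_k^2\mid\theta]=\frac{\eta^2}{2|e^{\mathrm i\theta}-1+\eta|^2}\ge\frac{\eta^2}{2(\theta+\eta)^2}.$$
Since $|y_k|\le1$,
$$\mathbb E\cos x_k=\mathbb E[\cos x_k^M]\,\mathbb E[\cos y_k]\le\mathbb E[\cos x_k^M]\,(1-\mathbb E[y_k^2]/3).$$
Moreover, $e^{-1/2}\le\lim_k\mathbb E\cos x_k^M\le\pi_{\beta\bar f}[\cos]$. For any fixed $L$, testing with the cosine gives the first bound in (32) against both reference laws.

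*Higher frequencies.* Take $\lambda(\theta)=\sqrt{2\theta/\eta}$ for $L\eta<\theta\le2\pi/3$, and $\lambda(\theta)=0$ otherwise. Condition on $\theta$. If $\lambda=0$, then $\mathbb E[x_k]=0$, so suppose that $\lambda>0$. Then $\lambda\ge1$.

Put $\psi_k=\lambda x_k-\phi-k\theta$ and $d_k=\cos\psi_k-x_k$. The second moments of $x_k$ and $d_k$ are bounded, and
$$x_{k+1}=x_k+\eta d_k+\sqrt\eta\,w_k,\qquad\psi_{k+1}=\psi_k-\theta+\lambda\eta d_k+\sqrt{2\theta}\,w_k.$$
Define $m_k=\mathbb E[e^{\mathrm i\psi_k}]$, $m_k'=\mathbb E[e^{2\mathrm i\psi_k}]$ and $m_k''=\mathbb E[x_ke^{\mathrm i\psi_k}]$. All three vanish at $k=0$.

Integrate out $w_k$, using $|e^{\mathrm it}-1|\le|t|$ and $|\sqrt\eta\,\mathbb E[w_ke^{\mathrm i\sqrt{2\theta}w_k}]|\le\lambda\eta$. This gives
$$|m_{k+1}'|\le e^{-4\theta}|m_k'|+C\lambda\eta,\qquad|m_{k+1}''|\le e^{-\theta}|m_k''|+C\lambda\eta.$$
Hence $|m_k'|+|m_k''|\le C\lambda\eta/\theta\le C/\lambda$. Expanding to one more order,
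$$e^{(1+\mathrm i)\theta}m_{k+1}=m_k+\mathrm i\lambda\eta\Big(\frac{1+m_k'}2-m_k''\Big)+O(\lambda^2\eta^2)=m_k+\frac{\mathrm i\lambda\eta}2+O(\eta).$$
It follows that $\limsup_k|m_k-m_*|\le C\eta/\theta$, where
$$m_*=\frac{\mathrm i\lambda\eta/2}{e^{(1+\mathrm i)\theta}-1},\qquad\operatorname{Re}m_*=\frac{\lambda\eta}2\,\frac{e^\theta\sin\theta}{|e^{(1+\mathrm i)\theta}-1|^2}\ge c\sqrt{\eta/\theta}.$$
The last inequality uses $\theta\le2\pi/3$.

Since $\eta/\theta<1/L$, a sufficiently large absolute $L$ gives $\liminf_k\operatorname{Re}m_k\ge c\sqrt{\eta/\theta}$. The recursion $\mathbb E[x_{k+1}]=(1-\eta)\mathbb E[x_k]+\eta\operatorname{Re}m_k$ gives the same bound for $\liminf_k\mathbb E[x_k]$.

The conditional means lie in $[-1,1]$, so Fatou's lemma allows us to average over $\theta$. Both reference laws are centered. Testing with $x\mapsto x$ gives the second bound in (32). ∎

### E.2 Proof of Proposition 9

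The sequence $(1+j)^{-\gamma}$ is convex and decreases to zero, so it is a covariance sequence by Pólya's criterion. We have $x_T=x_T^M+y_T$ with independent Gaussian terms, where
$$y_T=\eta\sum_{j<T}(1-\eta)^jz_{T-1-j}.$$
The mean of $x_T$ is $(1-\eta)^T$, and induction gives $\operatorname{Var}(x_T^M)\ge1/2$.

The monotone coupling is optimal on the line, and $\operatorname{Var}(y_T)\le1$. Therefore
$$W_1(\mathcal L(x_T),\mathcal N(0,1/2))\ge c\max\{(1-\eta)^T,\ \operatorname{Var}(y_T)\}.$$
If $\eta\le\gamma\log T/(4T)$, then $(1-\eta)^T\ge e^{-2\eta T}\ge T^{-\gamma/2}$, which suffices.

Otherwise, $T\ge1/\eta$ once $T$ is large. All covariances are positive, so we may keep only the indices $j<1/\eta$ in $\operatorname{Var}(y_T)$. Their weights are at least $\eta/4$, and their mutual covariances are at least $(\eta/2)^\gamma$. Hence $\operatorname{Var}(y_T)\ge c\,\eta^\gamma\ge c_\gamma(\log T/T)^\gamma$. ∎
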